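\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ddiv}{div\,div}
\DeclareMathOperator*{\mean}{mean}

\title{\bf Second-order piecewise-linear approximation of probability density functions on graded bins with application to local refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability density function (PDF) can be estimated by sharing the mass of each sample among nearby nodes of a finite element grid. The result is nonnegative, integrates to one, and requires no linear solve. On equal bins it is also second-order accurate. We determine on which unequal bins these properties can be had together, by any choice of the shares. For bins of local size $\delta g$ with $\delta$ small, this is possible if and only if the positive part of the Hessian of every test function is controlled by its negative part in $L^1(g^2dx)$. If $K(g)$ is the best constant, then the smallest possible stencil radius, measured in bins, is comparable to $\sqrt{K(g)}$. The constant is computed exactly for monotone radial gradings and for gradings in one direction. It follows that every quasi-uniform unstructured grid allows second order. So does algebraic refinement towards a submanifold of codimension at least two. Under algebraic refinement towards a hypersurface, every local choice of the shares is at best first-order accurate in the local bin size.
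\end{abstract}

\section{Introduction}

Binning is the usual way to make the cost of evaluating a density estimate independent of the number of samples. Let $Y_1,\dots,Y_M$ be independent samples of an unknown probability density function (PDF) $f$, and let $\phi_j$ be the hat functions of a subdivision of the sample space into bins. Capodaglio and Gunzburger \cite{CG} use the estimator
\begin{equation}\label{cg}
 \sum_j\Big(\frac1{MC_j}\sum_{m=1}^M\phi_j(Y_m)\Big)\phi_j,
 \qquad C_j=\int\phi_j .
\end{equation}
For equal intervals this is the linearly binned frequency polygon; see \cite{Jones}. It is always a PDF, and each sample updates only a few coefficients. On congruent boxes of side $\delta$, and away from the boundary, its bias is $\mathcal O(\delta^2)$. The use of unequal bins is proposed in \cite{CG} as future work.

The accuracy of \eqref{cg} depends on a symmetry that unequal bins do not have. At a node between intervals of lengths $h_-$ and $h_+$, the leading term of the bias is $(h_+-h_-)f'/3$. If the lengths alternate between $\delta/2$ and $\delta$, the estimator is only first-order accurate. One may try to repair this by replacing the shares $\phi_j(Y_m)$ by other nonnegative local shares. The question we ask is: \emph{on which subdivisions can this be done?}

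In finite element terms, one wants a local quasi-interpolant that is positive, conserves mass, and reproduces affine functions. Any two of these properties are known to be compatible. The expectation of \eqref{cg} is the mass-lumped projection, used for quasi-interpolation in \cite{Car}; it is positive and conservative. The operator of Chen and Nochetto \cite{CN} is positive and reproduces affine functions at interior nodes, but does not conserve mass. The projection of Diening, Storn and Tscherpel \cite[Remark 10]{DST} conserves mass and reproduces affine functions, but its weights change sign. Nochetto and Wahlbin \cite{NW} showed that positivity limits the order at extreme points of the domain. Related requirements arise in remapping between grids \cite{UT}. We know of no earlier criterion for a grid to allow all three properties.

We give a necessary and sufficient condition. It involves only the local bin size $\delta g$, and not the arrangement of the nodes. Let $K(g)\in[1,\infty]$ be the least constant $K\ge1$ such that
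\begin{equation}\label{K}
 \int g^2\tr(D^2u)_+\le K\int g^2\tr(D^2u)_-
 \qquad\text{for all }u\in C_c^\infty(\R^d),
\end{equation}
where $H=H_+-H_-$ is the splitting of a symmetric matrix into its positive and negative parts. For small $\delta$, suitable shares exist exactly when $K(g)<\infty$, and the best stencils have a radius of about $\sqrt{K(g)}$ bins (Theorem \ref{main}). When $K(g)=\infty$, the unavoidable error on affine functions is of order $\delta^2$, the square of the rate at which the bin size is allowed to vary (Theorem \ref{defect}). For the standard algebraically graded grids the outcome depends on the codimension: in three dimensions, refinement towards a point or a curve allows second order, and refinement towards a surface does not (Theorem \ref{codim}).

The proofs pass through positive matrix fields $a$ with $\ddiv a=0$. In the language of \cite{Bau,FS}, inequality \eqref{K} says that $g^2$ is an adjoint solution of some uniformly elliptic operator in nondivergence form. We obtain such a field from an estimator by superposing rank-one matrices along segments, a device used for martingale transport in \cite{BB}. The main step is the converse, which turns the field into nonnegative shares with exactly the right moments on an arbitrary grid.

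Section \ref{sec2} defines the estimators and proves the criterion. The constant $K(g)$ is evaluated or bounded for several gradings in Section \ref{sec3}. Section \ref{sec4} applies the results to locally refined and coarsened subdivisions, and Section \ref{sec5} lists what is left open.

\section{Piecewise-linear approximations of PDFs on graded bins}\label{sec2}

Let $\mathcal B^\delta$ be a locally finite, face-to-face subdivision of $\R^d$ into simplices or boxes. Denote its nodes by $x_j$, its piecewise linear or multilinear hat functions by $\phi_j$, their supports by $S_j$, and their integrals by $C_j$. The function $\phi_j$ is one at $x_j$ and zero at the other nodes, and
\begin{equation}\label{hat}
 \phi_j\ge0,\qquad \sum_j\phi_j(x)=1,\qquad \sum_j\phi_j(x)\,x_j=x .
\end{equation}
A \emph{grading} is a positive $1$-Lipschitz function $g$ on $\R^d$. We put $h=\delta g$ and $h_j=h(x_j)$, and we always assume that $S_j$ lies in the closed ball $B(x_j,h_j)$. The subdivision is \emph{regular} if in addition $|\nabla\phi_j|\le1/(\kappa h_j)$ for a fixed $\kappa>0$. Every shape-regular subdivision fits this description, because the nodal interpolant of its local bin diameters is Lipschitz. Uniform refinement keeps $g$ and decreases $\delta$.

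The letters $c$ and $C$ denote positive constants that depend only on $d$, and also on $\kappa$ where regularity is assumed. For example, $C_j\ge ch_j^d$ on a regular subdivision. For matrices, $|a|$ is the operator norm, $a:b=\tr(a^Tb)$, and inequalities are those of quadratic forms.

\subsection{Binning rules}

Let $1\le R\le1/(4\delta)$ and $U_j=B(x_j,Rh_j)$, so that $\frac34h_j\le h\le\frac54h_j$ on $U_j$. A \emph{rule of reach $R$} is a family of Borel functions $\psi_j\ge0$ such that $\sum_j\psi_j=1$ and $\psi_j=0$ outside $U_j$. It defines the estimator
\begin{equation}\label{est}
 \boxed{\ f_{\delta,M}=\sum_jF_j\phi_j,\qquad
 F_j=\frac1{MC_j}\sum_{m=1}^M\psi_j(Y_m).\ }
\end{equation}
The choice $\psi_j=\phi_j$ gives \eqref{cg}. The estimator is nonnegative and has integral $\sum_jF_jC_j=1$. Conversely, any estimator in the span of the $\phi_j$ that is linear in the empirical measure and is always a PDF has this form, with $\psi_j\ge0$ and $\sum_j\psi_j=1$, as one sees by letting all samples coincide. Thus the reach is the only further restriction. On a regular subdivision a sample updates at most $CR^d$ coefficients.

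The expectation of \eqref{est} is
\[
 Tf(x)=\int P(x,y)f(y)\,dy,\qquad P(x,y)=\sum_j\frac{\phi_j(x)\psi_j(y)}{C_j}.
\]
If the $j$th term is nonzero, the segment $[x,y]$ lies in $U_j$. Hence, if $P(x,y)>0$ and $z\in[x,y]$, then
\begin{equation}\label{P}
 |x-y|\le3Rh(z),\qquad\text{and}\qquad P(x,y)\le Ch(z)^{-d}\ \text{ in the regular case}.
\end{equation}
Set $e_0(x)=\int P(x,y)\,dy-1$ and $e_1(x)=\int P(x,y)(y-x)\,dy$. Taylor's formula gives
\begin{equation}\label{bias}
 \big|Tf-f-e_0f-e_1\cdot\nabla f\big|(x)\le5R^2h(x)^2\big(1+e_0(x)\big)\sup_{B(x,3Rh(x))}|D^2f| .
\end{equation}
We call the rule \emph{exact} if $e_0=0$ and $e_1=0$. By \eqref{hat}, this is equivalent to
\begin{equation}\label{exact}
 \int\psi_j\,p=C_j\,p(x_j)\qquad\text{for all $j$ and all affine $p$}.
\end{equation}
So the exact rules are precisely those whose bias is bounded by a multiple of $h^2$ times the local size of $D^2f$.

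We work in $\R^d$ because a bounded polytope has no exact rule. Indeed, Jensen's inequality with \eqref{exact} and \eqref{hat} would give $\int|y|^2dy>\sum_jC_j|x_j|^2\ge\int|x|^2dx$. For a compactly supported PDF, only the bins near the support are ever used.

\subsection{Balanced matrix fields}

A locally integrable field $a$ of symmetric matrices is \emph{balanced} if $\int a:D^2u=0$ for all $u\in C_c^\infty(\R^d)$, that is, if $\ddiv a=0$. The first lemma is the dual form of \eqref{K}.

\begin{lemma}\label{dual}
For $1\le K<\infty$, inequality \eqref{K} holds if and only if there is a balanced field with $g^2I\le a\le Kg^2I$.
\end{lemma}

\begin{proof}
The minimum of $b:H$ over $I\le b\le KI$ is $\tr H_+-K\tr H_-$. Hence such a field implies \eqref{K}.

Suppose there is no such field. Let $\mathcal H=\{g^2D^2u:u\in C_c^\infty\}\subset L^1$. The convex, weak-$*$ compact set $\mathcal A=\{b\in L^\infty:I\le b\le KI\}$ is disjoint from the annihilator $\mathcal H^\perp$. By separation, some $H\in L^1$ annihilates $\mathcal H^\perp$ and satisfies
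\[
 0<\min_{b\in\mathcal A}\int b:H=\int(\tr H_+-K\tr H_-).
\]
Such an $H$ lies in the $L^1$ closure of $\mathcal H$, so \eqref{K} fails.
\end{proof}

We use two standard tools. First, let $r>0$ have Lipschitz constant at most $1/100$. Choose a maximal disjoint family of balls $B(z_i,r_i/8)$, where $r_i=r(z_i)$. The balls $B(z_i,r_i/2)$ cover $\R^d$, and each ball
\begin{equation}\label{whitney}
 B_i=B(z_i,4r_i)
\end{equation}
meets at most $C$ others. Normalizing bump functions gives a smooth partition of unity $\eta_i\ge0$, supported in $B(z_i,r_i)$, with $|D^k\eta_i|\le Cr_i^{-k}$ for $k\le2$. In particular, for $r=g/100$ the smooth function $\tilde g=\sum_ig(z_i)\eta_i$ satisfies
\[
 |\tilde g-g|\le g/99,\qquad|\nabla\tilde g|\le C,\qquad|D^2\tilde g|\le C/g .
\]

Second, we fix a smooth radial PDF $\rho$ that is positive exactly on the open unit ball, and define $\mu>0$ by $\int z\otimes z\,\rho(z)\,dz=2\mu I$. There is a smooth radial function $\rho_1$, supported in the unit ball, with $\nabla\rho_1=-z\rho$.

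The next lemma smooths a field on a variable scale without destroying its balance.

\begin{lemma}\label{smooth}
Let $L\ge1$ and $\varepsilon^2L\le c$. Let $a\ge0$ be balanced, and suppose that for every $y$
\[
 \mean_{B(y,\varepsilon g(y)/2)}a\ge g(y)^2I,\qquad
 \mean_{B(y,2\varepsilon g(y))}|a|\le Lg(y)^2 .
\]
Then there is a smooth balanced field $\tilde a\ge g^2I$ with $|D^k\tilde a|\le CL\varepsilon^{-k}g^{2-k}$ for $k=0,1,2$.
\end{lemma}

\begin{proof}
Put $s=\varepsilon\tilde g$ and $J=I+z\otimes\nabla s$. For $u\in C_c^\infty$, the function $v(x)=\int u(x+s(x)z)\rho(z)\,dz$ belongs to $C_c^\infty$. Differentiate twice, and integrate by parts in $z$ in the term that contains $\nabla u$. This gives
\[
 D^2v(x)=\int J^TD^2u(x+sz)J\,\rho(z)\,dz+sD^2s\int\Delta u(x+sz)\,\rho_1(z)\,dz .
\]
Therefore $0=\int a:D^2v=\int b:D^2u$, where
\[
 b(y)=\int\Big[JaJ^T\rho(z)+s\,(a:D^2s)\,\rho_1(z)I\Big]\frac{dx}{s^d},\qquad z=\frac{y-x}{s},
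\]
and $a$ and $s$ are evaluated at $x$. Only points $x\in B(y,2\varepsilon g(y))$ contribute. Derivatives in $y$ act on $z$ alone, so $|D^kb|\le CL\varepsilon^{-k}g^{2-k}$.

Let $\xi$ be a unit vector. Since $a\ge0$ and $|J-I|\le C\varepsilon$, we have $\xi^TJaJ^T\xi\ge\frac12\xi^Ta\xi-C\varepsilon^2|a|$. Moreover $|sD^2s|\le C\varepsilon^2$, and $\rho(z)\ge c$ for $x\in B(y,\varepsilon g(y)/2)$. Hence $b\ge(c-C\varepsilon^2L)g^2I$. If $\varepsilon^2L$ is small enough, a constant multiple of $b$ has the required properties.
\end{proof}

\subsection{From a field to a rule}

We shall give each node a bump whose covariance is proportional to $a$. The bumps satisfy \eqref{exact}, but their sum is slightly wrong. The following lemma cuts the discrepancy into local pieces that can be subtracted without affecting \eqref{exact}.

\begin{lemma}\label{split}
Let $r$ and $B_i$ be as in \eqref{whitney}. Suppose that $|\sigma|\le\theta$ and $|\int\sigma u|\le\theta\int r^2|D^2u|$ for all $u\in C_c^\infty$. Then $\sigma=\sum_i\sigma_i$ almost everywhere, where $\sigma_i$ vanishes outside $B_i$, is orthogonal to the affine functions, and satisfies $|\sigma_i|\le C\theta$.
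\end{lemma}

\begin{proof}
Given $u\in C_c^\infty$, let $p_i$ be a best affine approximation of $u$ in $L^1(B_i)$, and let $N_i$ be its error. Then $v=\sum_i\eta_ip_i$ belongs to $C_c^\infty$, and $\|u-v\|_{L^1}\le\sum_iN_i$.

On $B(z_i,r_i)$ we have $D^2v=\sum_kD^2(\eta_k(p_k-p_i))$. At most $C$ indices $k$ contribute, and $B(z_i,r_i)\subset B_k$ for each of them. Thus $\|p_k-p_i\|_{L^1(B(z_i,r_i))}\le N_k+N_i$. Equivalence of norms on the affine functions now gives $\int r^2|D^2v|\le C\sum_iN_i$. Apply the first hypothesis to $u-v$ and the second to $v$ to obtain
\[
 \Big|\int\sigma u\Big|\le C\theta\sum_iN_i .
\]
The sum is the norm of $(u|_{B_i})_i$ in the $\ell^1$ sum of the spaces $L^1(B_i)$ modulo affine functions. By the Hahn--Banach theorem, the functional $u\mapsto\int\sigma u$ extends to that space with norm at most $C\theta$. The extension is represented by functions $\sigma_i\in L^\infty(B_i)$ with the stated properties.
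\end{proof}

The construction itself needs no regularity of the subdivision.

\begin{lemma}\label{build}
Let $L\ge1$, and let $a\ge g^2I$ be a smooth symmetric field with $|D^ka|\le L^{1+k/2}g^{2-k}$ for $k=0,1,2$. There is $\Lambda=\Lambda(d)\ge2$ such that, if $\Lambda^3L^3\delta\le1$, there are Borel functions $\psi_j\ge0$ that vanish outside $B(x_j,\Lambda\sqrt L\,h_j)$, satisfy \eqref{exact}, and have the sum
\[
 \sum_j\psi_j=1+\mu\Lambda^2\delta^2\ddiv a .
\]
\end{lemma}

\begin{proof}
The constants below are independent of $\Lambda$, which will be taken large. Put $A=\Lambda\delta\,a^{1/2}$. A solution of $a^{1/2}X+Xa^{1/2}=Z$ satisfies $|X|\le|Z|/(2g)$. Differentiating $a^{1/2}a^{1/2}=a$ therefore gives $|Da^{1/2}|\le CL^{3/2}$ and $|D^2a^{1/2}|\le CL^3/g$. Consequently
\begin{equation}\label{A}
 \Lambda hI\le A\le\Lambda\sqrt L\,hI\le\Lambda^{-2}gI,\qquad
 |DA|\le\frac{C}{\Lambda^2L},\qquad|A|\,|D^2A|\le C .
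\end{equation}
Define
\[
 \psi_j^0(y)=C_j\,\frac{\rho\big(A(x_j)^{-1}(y-x_j)\big)}{\det A(x_j)},\qquad
 \sigma=\sum_j\psi_j^0-1-\mu\ddiv A^2 .
\]
The functions $\psi_j^0$ satisfy \eqref{exact} and have the required supports.

\emph{Step 1: a pointwise bound.} Fix $y$ and $\vartheta\in[0,1]$, and choose arbitrary points $y_j\in B(y,\vartheta\Lambda h(y))$. We claim that
\begin{equation}\label{sum}
 \Big|\sum_j\psi_j^0(y_j)-1\Big|\le C(\vartheta+\Lambda^{-1}).
\end{equation}
Let $x\in S_j$ and $\zeta=A(y)^{-1}(y-x)$, and suppose that $\psi_j^0(y_j)\ne0$ or $\rho(\zeta)\ne0$. Then $|x_j-y|\le\Lambda\sqrt L\,(h_j+h(y))$. Since $h$ is $\delta$-Lipschitz, $h_j\le2h(y)$. By \eqref{A},
\[
 |A(y)^{-1}A(x_j)-I|\le C\Lambda^{-2},\qquad
 |A(y)^{-1}(y_j-x_j)-\zeta|\le\vartheta+2\Lambda^{-1},
\]
and in particular $|\zeta|\le3$. Thus, for all $j$ and all $x\in S_j$,
\[
 \Big|\frac{\psi_j^0(y_j)}{C_j}-\frac{\rho(\zeta)}{\det A(y)}\Big|
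 \le C(\vartheta+\Lambda^{-1})\,\frac{\mathbf 1_{\{|\zeta|\le3\}}}{\det A(y)} .
\]
Multiplying by $\phi_j(x)$, summing over $j$ and integrating in $x$ proves \eqref{sum}. Since $|\ddiv A^2|\le C\Lambda^2\delta^2L^2$, the case $\vartheta=0$ gives $|\sigma|\le C/\Lambda$.

\emph{Step 2: a weak bound.} We claim that
\begin{equation}\label{weak}
 \Big|\int\sigma u\Big|\le C\int h^2|D^2u|\qquad\text{for }u\in C_c^\infty .
\end{equation}
For $|z|\le2$, the map $\Phi_z(x)=x+A(x)z$ is a diffeomorphism of $\R^d$ by \eqref{A}. Its Jacobian is $1+\mathcal O(\Lambda^{-2}L^{-1})$, it changes $h$ by a factor of at most two, and $|A\circ\Phi_z-A|\le C\Lambda^{-2}L^{-1}|A|$. Let $W(x)=\int u(\Phi_z(x))\rho(z)\,dz$. Then $\int u\psi_j^0=C_jW(x_j)$, so that
\begin{equation}\label{two}
 \int\sigma u=\int\Big(\sum_jW(x_j)\phi_j-W\Big)+\int\big(W-u-\mu A^2:D^2u\big).
\end{equation}

For the second integral, Taylor's formula and the symmetry of $\rho$ give
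\[
 \int(W-u)=\int_0^1(1-t)\int\rho(z)\int(A(x)z)^TD^2u(\Phi_{tz}(x))\,A(x)z\;dx\,dz\,dt .
\]
Substitute $y=\Phi_{tz}(x)$. If we replace the Jacobian by one and $A(x)$ by $A(y)$, we obtain $\mu\int A^2:D^2u$. The error in doing so is at most $C\Lambda^{-2}L^{-1}\int|A|^2|D^2u|\le C\int h^2|D^2u|$.

For the first integral, an integration by parts in $z$ gives
\[
 \partial_{kl}W=\int(\partial_k\Phi_z)^TD^2u(\Phi_z)\,\partial_l\Phi_z\;\rho\,dz
 +\int\tr\big(\partial_{kl}A\;D^2u(\Phi_z)\,A\big)\rho_1\,dz .
\]
By \eqref{A}, $|D^2W(x')|$ is at most $C$ times the mean of $|D^2u|$ over the ellipsoid $x'+A(x')B(0,1)$. If $|x'-x|\le2h(x)$, this ellipsoid lies in $x+A(x)B(0,2)$ and has comparable volume. Hence \eqref{hat} and Taylor's formula yield
\[
 \Big|\sum_jW(x_j)\phi_j(x)-W(x)\Big|\le Ch(x)^2\int_{|z|\le2}|D^2u(\Phi_z(x))|\,dz .
\]
Integrating in $x$ and changing variables bounds the first integral in \eqref{two}. This proves \eqref{weak}.

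\emph{Step 3: the correction.} Fix $\vartheta=\vartheta(d)>0$ so that the right side of \eqref{sum} is at most $1/2$ for large $\Lambda$. By Steps 1 and 2, Lemma \ref{split} applies with $r=\vartheta\Lambda h/4$ and $\theta=C/\Lambda$. Let $\sigma_i$ be the resulting pieces, and put
\[
 \lambda_{ij}=\min_{B_i}\psi_j^0,\qquad\lambda_i=\sum_j\lambda_{ij},\qquad
 \psi_j=\psi_j^0-\sum_i\frac{\lambda_{ij}}{\lambda_i}\,\sigma_i .
\]
Taking $y=z_i$ in \eqref{sum}, with $y_j$ a minimizer of $\psi_j^0$ on $B_i$, shows that $\lambda_i\ge1/2$. Therefore
\[
 |\psi_j-\psi_j^0|\le2\psi_j^0\sum_i|\sigma_i|\le C\Lambda^{-1}\psi_j^0\le\tfrac12\psi_j^0
\]
once $\Lambda$ is large. So $\psi_j$ is nonnegative and has the same support as $\psi_j^0$. It satisfies \eqref{exact} because each $\sigma_i$ is orthogonal to the affine functions. Finally, $\sum_j\psi_j=\sum_j\psi_j^0-\sigma$ almost everywhere, which is the required sum. On the remaining null set we rescale the $\psi_j$ by a common positive factor.
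\end{proof}

\subsection{From a rule to a field}

In the other direction, conservation of mass produces a field of size $h^2$ from any rule.

\begin{lemma}\label{field}
For every rule of reach $R$ on a regular subdivision there is a symmetric field with $0\le a\le CR^{d+2}h^2I$ such that
\begin{equation}\label{identity}
 \int\big(a:D^2u+e_1\cdot\nabla u+e_0u\big)=0\qquad\text{for all }u\in C_c^\infty .
\end{equation}
It satisfies $a(z)\ge cR^{1-2d}h(z)^2I$ whenever $e_0\ge-1/2$ on $B(z,2h(z))$. If the rule is exact and $R\delta\le1/100$, then for every $z$
\begin{equation}\label{means}
 \mean_{B(z,4Rh(z))}a\ge ch(z)^2I,\qquad\mean_{B(z,16Rh(z))}|a|\le CR^2h(z)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\int P(x,y)\,dx=1$, we have $\int(Tu-u)=0$. Taylor's formula with integral remainder turns this into \eqref{identity}, with
\begin{equation}\label{adef}
 a(z)=\int_0^1(1-t)\int P\big(z-tv,\,z+(1-t)v\big)\,v\otimes v\;dv\,dt .
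\end{equation}
In other words, each pair $(x,y)$ spreads the matrix $\frac12P(x,y)(y-x)\otimes(y-x)$ over the segment $[x,y]$. The pointwise upper bound follows from \eqref{P}.

For the lower bounds, let $\xi$ be a unit vector. If $0\le\varphi\le1$ vanishes outside $B(x_j,\ell h_j)$ and $\int\varphi\ge C_j/2$, then for every $z$
\begin{equation}\label{slab}
 \int\varphi(y)\big(\xi\cdot(y-z)\big)^2dy\ge c\,\ell^{2-2d}h_j^2C_j ,
\end{equation}
because a slab of width $c\ell^{1-d}h_j$ carries at most $C_j/4$ of the integral of $\varphi$.

At most $C$ supports $S_j$ contain a given point $z$, since they lie in $B(z,3h(z))$ and have $C_j\ge ch(z)^d$. Choose $j$ with $\phi_j(z)\ge c$. By regularity, $\phi_j(z-tv)\ge\phi_j(z)/2$ whenever $t\le c/R$ and $y=z+(1-t)v\in U_j$. Keeping only these $t$ and this $j$ in \eqref{adef}, we get
\[
 \xi^Ta(z)\xi\ge\frac c{RC_j}\int\psi_j(y)\big(\xi\cdot(y-z)\big)^2dy .
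\]
Now $\int\psi_j=C_j(1+e_0(x_j))\ge C_j/2$, so \eqref{slab} with $\ell=R$ gives the pointwise lower bound.

To prove \eqref{means}, write $r=Rh(z)$ and consider the nodes in $B(z,2r)$. They have $h_j\ge h(z)/2$ and $U_j\subset B(z,4r)$. Their hat functions sum to one on $B(z,r/2)$, so their integrals $C_j$ sum to at least $cr^d$. Summing over these nodes and using \eqref{slab} for $\phi_j$ with $\ell=1$, we find
\[
 \int_{B(z,4r)}\xi^Ta\xi\ge\sum_j\frac1{2C_j}\iint\phi_j(x)\psi_j(y)\big(\xi\cdot(y-x)\big)^2dx\,dy\ge ch(z)^2r^d .
\]
Finally, a segment $[x,y]$ with $P(x,y)>0$ that meets $B(z,16r)$ has length at most $4r$, by \eqref{P}. Since $\int P(x,y)\,dy=1$, the integral of $\tr a$ over $B(z,16r)$ is at most $8r^2|B(z,20r)|$.
\end{proof}

We can now prove the criterion.

\begin{theorem}\label{main}
Let $g$ be a grading and $K=K(g)$.
\begin{itemize}
\item[(a)] If $K<\infty$ and $\delta\le cK^{-3}$, then every subdivision $\mathcal B^\delta$ has an exact rule of reach at most $C\sqrt K$.
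\item[(b)] If a regular subdivision $\mathcal B^\delta$ has an exact rule of reach $R$, then $K\le CR^{3d+1}$. If moreover $R^2\delta\le c$, then $K\le CR^2$.
\end{itemize}
In particular, a regular subdivision has no exact rule if $K=\infty$. If $K<\infty$ and $\delta\le cK^{-3}$, the infimum of the reaches of its exact rules lies between $c\sqrt K$ and $C\sqrt K$.
\end{theorem}

\begin{proof}
(a) Let $a$ be the field of Lemma \ref{dual}. Apply Lemma \ref{smooth} to $2a$, with $L=4K$ and $\varepsilon=cK^{-1/2}$. The resulting balanced field satisfies the hypotheses of Lemma \ref{build} with $L=CK$. The functions given by that lemma sum to one, so they form an exact rule.

(b) The field of Lemma \ref{field} is balanced. Its pointwise bounds and Lemma \ref{dual} give the first assertion. If $R^2\delta$ is small, then \eqref{means} allows us to apply Lemma \ref{smooth} to $a/(c\delta^2)$, with $\varepsilon=8R\delta$ and $L=CR^2$. This gives a balanced field between $g^2I$ and $CR^2g^2I$, and hence the second assertion.

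For the last statement, note that a reach $R\le\sqrt K$ satisfies $R^2\delta\le c$.
\end{proof}

Since $K(1)=1$, every subdivision into bins of diameter at most $\delta$ has an exact rule with stencils of radius $C\delta$. The next theorem shows how close to exactness one can come when the criterion fails.

\begin{theorem}\label{defect}
Let $g$ be a grading.
\begin{itemize}
\item[(a)] If $\delta\le c$, every subdivision $\mathcal B^\delta$ has a rule of reach $C$ with $|e_0|\le C\delta^2$ and $|e_1|\le C\delta^2h$.
\item[(b)] If $K(g)=\infty$, there is $c_*=c_*(g,R,\kappa)>0$ such that every rule of reach $R$ on a regular subdivision $\mathcal B^\delta$ satisfies $\sup(|e_0|+|e_1|/g)\ge c_*\delta^2$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Lemma \ref{build} with $a=2\tilde g^2I$ and $L=C$ gives functions that satisfy \eqref{exact} and have the sum $1+\mathcal O(\delta^2)$. Divide them by their sum. This multiplies a nonnegative kernel that reproduces affine functions by $1+\mathcal O(\delta^2)$, and the bounds follow from \eqref{P}.

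(b) Otherwise there is a sequence of subdivisions and rules along which $\delta^{-2}\sup(|e_0|+|e_1|/g)\to0$. The fields $a/\delta^2$ of Lemma \ref{field} eventually lie between fixed positive multiples of $g^2I$. A subsequence converges weak-$*$ on compact sets, and the limit is balanced by \eqref{identity}. Then $K(g)<\infty$ by Lemma \ref{dual}.
\end{proof}

\section{Evaluation of the criterion for specific gradings}\label{sec3}

\subsection{A grading in one direction}

Write $x=(x',t)\in\R^{d-1}\times\R$, and suppose that $g$ depends only on $t$. Then
\begin{equation}\label{oned}
 K(g)=(\sup g/\inf g)^2 .
\end{equation}
The upper bound comes from the constant field $a=(\sup g)^2I$. If $d=1$, a balanced field is an affine function, so a positive one is constant; this gives the lower bound. For $d>1$, test \eqref{K} with $u(t)\chi(x'/n)$, where $\chi\ge0$ is a bump function. Dividing by $n^{d-1}$ and letting $n\to\infty$ gives the one-dimensional inequality.

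By Theorem \ref{main}, such a grading forces a reach comparable to the ratio of the largest bin to the smallest, however gradual the transition between them.

\subsection{A radial grading}

Let $d\ge2$ and $g(x)^2=w(|x|)$ with $w$ monotone. For a function $q$ of the radius, put
\[
 \bar q(r)=(d-1)\,r^{1-d}\int_0^rs^{d-2}q(s)\,ds .
\]
This is the mean of $q$ over a centered disc of dimension $d-1$. We claim that
\begin{equation}\label{radial}
 K(g)=\sup_{r>0}\ \max\big\{w(r)/\bar w(r),\ \bar w(r)/w(r)\big\}.
\end{equation}
By averaging over the orthogonal group, we may restrict Lemma \ref{dual} to fields with a radial eigenvalue $p(r)$ and a single tangential eigenvalue $q(r)$. For these it suffices to test with radial functions $U(|x|)$, and balance means that
\[
 0=\int_0^\infty\big(r^{d-1}pU''+(d-1)r^{d-2}qU'\big)dr=\int_0^\infty r^{d-1}(p-\bar q)U''\,dr .
\]
Thus $r^{d-1}(p-\bar q)$ is constant. The constant is zero because $p$ and $q$ are bounded near the origin. So balance is equivalent to $p=\bar q$.

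If $w\le p,q\le Kw$, it follows that $w\le K\bar w$ and $\bar w\le Kw$. Conversely, if the right side of \eqref{radial} is a finite number $K$, take $q=w$ when $w$ is nonincreasing and $q=Kw$ when $w$ is nondecreasing. This proves \eqref{radial}.

For example, if $g$ is a multiple of $(1+|x|)^\gamma$, then
\begin{equation}\label{power}
 K(g)=\begin{cases}
 1+2\gamma/(d-1),&0\le\gamma\le1,\\
 \big(1+2\gamma/(d-1)\big)^{-1},&-(d-1)/2<\gamma<0,\\
 \infty,&\gamma\le-(d-1)/2 .
 \end{cases}
\end{equation}

\subsection{A grading towards a thin set}

The next lemma builds a balanced field from straight lines that avoid the finest bins. The field is the pressure tensor of a gas of freely streaming particles, a familiar source of divergence-free positive tensors \cite{Serre}.

\begin{lemma}\label{thin}
Let $E\subset\R^d$ be closed and nonempty, and let $0\le s<d-1$. Suppose that, for all $0<t\le r$, every subset of $E$ of diameter at most $r$ can be covered by at most $N(r/t)^s$ balls of radius $t$. Let $g=G(\dist(\cdot,E))$, where $G$ is positive, nondecreasing, concave and $1$-Lipschitz. Then $K(g)$ is bounded by a constant that depends only on $d$, $s$ and $N$.
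\end{lemma}

\begin{proof}
Let $d\omega$ be the uniform probability measure on the unit sphere, and set
\[
 m(x,\omega)=\inf_{\lambda\in\R}g(x+\lambda\omega)^2,\qquad
 a(x)=\int m(x,\omega)\,\omega\otimes\omega\,d\omega .
\]
Since $m(\cdot,\omega)$ is constant in the direction $\omega$, we have $\int m\,\partial_\omega^2u\,dx=0$. Hence $a$ is balanced. Clearly $a\le g^2I$, and $a=g^2I/d$ on $E$.

Suppose that $t=\dist(x,E)>0$, and let $0<\alpha\le1/8$. For $n\ge0$, the set of $y\in E$ with $2^nt\le|y-x|<2^{n+1}t$ is covered by at most $N(2^{n+2}/\alpha)^s$ balls of radius $\alpha t$ that meet it. The lines through $x$ that hit the double of one such ball have directions in a set of measure at most $C(\alpha2^{-n})^{d-1}$. So the directions of the lines that pass at distance less than $\alpha t$ from $E$ have measure at most
\[
 CN\alpha^{d-1-s}\sum_{n\ge0}2^{-n(d-1-s)} .
\]
Choose $\alpha=\alpha(d,s,N)$ so that this is at most $1/2$. For the other directions, concavity gives $m(x,\omega)\ge G(\alpha t)^2\ge\alpha^2g(x)^2$. For any unit vector $\xi$, the set $\{|\omega\cdot\xi|\le c\}$ has measure at most $1/4$. Therefore $a\ge c\alpha^2g^2I$, and Lemma \ref{dual} applies.
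\end{proof}

\subsection{A grading that is small on a disc}

The restriction $s<d-1$ cannot be relaxed, because an admissible weight cannot be small on a piece of a hyperplane. The next estimate is akin to the isotropic doubling property of \cite{KMW}. It is stated for weights that may vanish.

\begin{lemma}\label{disc}
Let $w\ge0$ be continuous, let $K\ge1$, and suppose that a balanced field satisfies $wI\le a\le KwI$. Then
\[
 \int_{B(0,1/2)}w\,dx\le4^{2dK}\int_{|x'|\le1}w(x',0)\,dx' ,
\]
where the last integral means $w(0)$ if $d=1$.
\end{lemma}

\begin{proof}
Put $m=2dK+1$, $n(t)=\sqrt{t^2+\varepsilon^2}$ and $v(x',t)=1-|x'|^2-n(t)$. The function $v_+^m$ belongs to $C_c^2$, so by approximation it may be used as a test function. Since $v\le1$ and $n''\ge0$,
\begin{align*}
 0&=\int(m-1)v_+^{m-2}\,\nabla v^Ta\nabla v+\int v_+^{m-1}\,a:D^2v\\
 &\ge\int wv_+^{m-2}\big(2dK(n')^2-2(d-1)K\big)-K\int wv_+^{m-1}n'' .
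\end{align*}
As $\varepsilon\to0$, $(n')^2\to1$ boundedly almost everywhere, and $n''$ tends to twice the Dirac mass at $t=0$. Hence
\[
 \int w\,(1-|x'|^2-|t|)_+^{m-2}\,dx\le\int_{|x'|\le1}w(x',0)\,dx' .
\]
The expression in parentheses is at least $1/4$ on $B(0,1/2)$.
\end{proof}

\section{Application to locally refined and coarsened subdivisions}\label{sec4}

\paragraph{Refinement towards a submanifold}

Let $E\subset\R^d$ be a nonempty compact $C^1$ submanifold, possibly with boundary, of dimension at most $d-1$. Fix $0<\gamma<1$, and for $\tau>0$ put
\[
 H_\tau(x)=\tau^{1-\gamma}\big(\tau+\min\{\dist(x,E),1\}\big)^\gamma .
\]
For $0<\tau\le1$, consider uniformly shape-regular subdivisions whose local bin diameters are uniformly comparable to $H_\tau$. These are the usual algebraically graded grids, with bins of size $\tau$ at $E$ and of size $\tau^{1-\gamma}$ far from it. A family of rules on them is \emph{local} if $\psi_j$ vanishes outside $B(x_j,RH_\tau(x_j))$, with $R$ independent of $\tau$. The hat functions form a local family with $e_0=0$, so the bias of \eqref{cg} is $\mathcal O(H_\tau)$ for Lipschitz $f$. The next theorem says when this can be improved.

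\begin{theorem}\label{codim}
\leavevmode
\begin{itemize}
\item[(a)] If $\dim E\le d-2$, there is a local family of exact rules. Its bias is bounded by a constant, independent of $\tau$ and $f$, times $H_\tau(x)^2\sup|D^2f|$.
\item[(b)] If $\dim E=d-1$, there are smooth, compactly supported PDFs $f_0,\dots,f_d$ such that every local family of rules satisfies
\[
 \liminf_{\tau\to0}\ \max_{0\le k\le d}\ \sup_x\frac{|Tf_k(x)-f_k(x)|}{H_\tau(x)}>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Each $H_\tau$ is a grading, and $H_\tau\le\ell^{\gamma-1}H_{\ell\tau}\le\ell^\gamma H_\tau$ for $\ell\ge1$. Choose $b\ge1$ so that $S_j\subset B(x_j,bH_\tau(x_j))$ for all $j$ and $\tau$. The subdivisions then fit Section \ref{sec2} with $g=H_{\ell\tau}$ and $\delta=b\ell^{\gamma-1}$. By fixing $\ell$ large we can make $\delta$ as small as we wish. For fixed $\ell$, the subdivisions are regular and $h$ is comparable to $H_\tau$, both uniformly in $\tau$.

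(a) Lemma \ref{thin} applies with $s=\dim E$, and bounds $K(H_{\ell\tau})$ independently of $\ell$ and $\tau$. Choose $\ell$ so that Theorem \ref{main}(a) applies, and use \eqref{bias}.

(b) Place the origin at a non-boundary point of $E$, with tangent plane $\{t=0\}$. Choose the PDFs $f_k$ so that their restrictions to $B(0,2)$ form a basis of the affine functions. Given a local family, fix $\ell$ so that $R\delta\le1/4$.

Suppose that the lower limit is zero. For small $\tau$, the values of $Tf_k$ on $B(0,1)$ depend only on the values of $f_k$ on $B(0,2)$. Hence, along a sequence $\tau\to0$, there are numbers $\beta\to0$ such that
\[
 |e_0|+|e_1|\le\beta H_\tau\qquad\text{on }B(0,1).
\]
We may assume that $\beta\ge\tau$. Put $r=\tau/\sqrt\beta$, so that $r\to0$ and $\tau/r\to0$. Since $\tau\le H_\tau$,
\begin{equation}\label{lower}
 r\big(|e_0|+|e_1|\big)\le\sqrt\beta\,H_\tau^2\qquad\text{on }B(0,1).
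\end{equation}
With $Z=\tau^{2-2\gamma}r^{2\gamma}$, the functions $H_\tau(rx)^2/Z$ converge locally uniformly to $w(x',t)=|t|^{2\gamma}$.

Let $a$ be the field of Lemma \ref{field}. On $B(0,1/2)$ it eventually lies between fixed positive multiples of $H_\tau^2I$. Along a subsequence, the fields $a(rx)/Z$ therefore converge weak-$*$ on compact sets to a field that lies between positive multiples of $wI$. Testing \eqref{identity} with $u(\cdot/r)$ gives
\[
 \int\big(a(rx):D^2u(x)+re_1(rx)\cdot\nabla u(x)+r^2e_0(rx)u(x)\big)\,dx=0 .
\]
After division by $Z$, the last two terms tend to zero by \eqref{lower}. So the limit is balanced. This contradicts Lemma \ref{disc}, because $w$ vanishes exactly on $\{t=0\}$.
\end{proof}

\paragraph{Unstructured bins and coarsening in the tails}

On a regular subdivision, \eqref{P} gives for every rule
\begin{equation}\label{var}
 \operatorname{Var}f_{\delta,M}(x)\le\frac1M\int P(x,y)^2f(y)\,dy\le\frac{C\,Tf(x)}{Mh(x)^d}.
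\end{equation}
Take first $g=1$ and a PDF $f\in C_c^2(\R^d)$. By \eqref{bias} and \eqref{var}, the rule of Theorem \ref{main} has mean integrated squared error $\mathcal O(\delta^4+M^{-1}\delta^{-d})$. The choice $\delta=M^{-1/(d+4)}$ gives $\mathcal O(M^{-4/(d+4)})$ on every quasi-uniform subdivision. By comparison, the integrated squared bias of \eqref{cg} on the alternating intervals of the introduction is of order $\delta^2$.

Take next $g=1+|x|$, so that the bins grow geometrically towards the tails. Suppose that $|D^kf|=\mathcal O(g^{-\nu-k})$ for $k=0,1,2$ and some $\nu>d$. If $d\ge2$, then $K(g)\le3$ by \eqref{power}, and we use the exact rule of Theorem \ref{main}. If $d=1$, there is no exact rule by \eqref{oned}, and we use that of Theorem \ref{defect}(a). In both cases \eqref{bias} and \eqref{var} give
\[
 \mathbb E\,|f_{\delta,M}-f|=\mathcal O\Big(\delta^2g^{-\nu}+(M\delta^d)^{-1/2}g^{-(\nu+d)/2}\Big).
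\]
Both powers of $g$ are integrable. The same choice of $\delta$ therefore yields $\mathbb E\|f_{\delta,M}-f\|_{L^1}=\mathcal O(M^{-2/(d+4)})$ for every $\nu>d$, on unstructured bins and without any moment assumption. The case $d=1$ also shows that the lack of an exact rule is harmless when $\delta\to0$ and $f$ varies on the same scale as $g$. The loss in Theorem \ref{codim}(b) arises because the bin size near $E$ varies much faster than the PDF.

\section{Concluding remarks}\label{sec5}

A local, linear, piecewise-linear estimator that is always a PDF can reproduce affine functions on sufficiently fine graded bins exactly when the grading satisfies \eqref{K}. The best constant in that inequality determines the stencil radius up to a constant factor. The results concern only the operator $T$, so they apply equally to the deposition of particles on a grid and to the conservative transfer of a nonnegative field to a finite element space.

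Two matters are left open. First, the constants in Lemma \ref{build} are not optimized, and its correction step is an existence argument. The shares are computed once per subdivision and are defined by linear constraints, but we have not tested how small the stencils can be in practice. Second, Lemmas \ref{thin} and \ref{disc} give a sufficient and a necessary geometric condition for $K(g)<\infty$. We do not know a single condition of this kind, free of test functions, that is both.

\begin{thebibliography}{99}

\bibitem{Bau} P.~Bauman, Positive solutions of elliptic equations in nondivergence form and their adjoints, \emph{Ark. Mat.} 22 (1984), 153--173.

\bibitem{BB} K.~Bo{\l}botowski and G.~Bouchitt\'e, Kantorovich--Rubinstein duality theory for the Hessian, arXiv:2412.00516.

\bibitem{CG} G.~Capodaglio and M.~Gunzburger, Piecewise polynomial approximation of probability density functions with application to uncertainty quantification for stochastic PDEs, arXiv:1906.10869.

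\bibitem{Car} C.~Carstensen, Quasi-interpolation and a posteriori error analysis in finite element methods, \emph{M2AN Math. Model. Numer. Anal.} 33 (1999), 1187--1202.

\bibitem{CN} Z.~Chen and R.~H. Nochetto, Residual type a posteriori error estimates for elliptic obstacle problems, \emph{Numer. Math.} 84 (2000), 527--548.

\bibitem{DST} L.~Diening, J.~Storn and T.~Tscherpel, Interpolation operator on negative Sobolev spaces, arXiv:2112.08515.

\bibitem{FS} E.~B. Fabes and D.~W. Stroock, The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations, \emph{Duke Math. J.} 51 (1984), 997--1016.

\bibitem{Jones} M.~C. Jones, M.~Samiuddin, A.~H. Al-Harbey and T.~A.~H. Maatouk, The edge frequency polygon, \emph{Biometrika} 85 (1998), 235--239.

\bibitem{KMW} L.~V. Kovalev, D.~Maldonado and J.-M. Wu, Doubling measures, monotonicity, and quasiconformality, arXiv:math/0611110.

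\bibitem{NW} R.~H. Nochetto and L.~B. Wahlbin, Positivity preserving finite element approximation, \emph{Math. Comp.} 71 (2002), 1405--1419.

\bibitem{Serre} D.~Serre, Divergence-free positive symmetric tensors and fluid dynamics, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35 (2018), 1209--1234.

\bibitem{UT} P.~A. Ullrich and M.~A. Taylor, Arbitrary-order conservative and consistent remapping and a theory of linear maps: Part I, \emph{Mon. Weather Rev.} 143 (2015), 2419--2440.

\end{thebibliography}

\end{document}
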